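\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{The exact tradeoff between calibration and breakdown for bounded-influence generalized posteriors in the normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

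\begin{abstract}
Generalized Bayesian inference replaces the likelihood by a loss that need not come from a proper model. It has been proposed as a way of giving Bayesians all the robustness available to frequentists. We determine how much robustness it can deliver for normal data in dimension $d\geq2$ with unknown mean and covariance. We consider every additive loss on these parameters that is fixed in advance, is Fisher consistent with a smooth risk, and has uniformly bounded influence. No equivariance, convexity or properness is assumed. Let $K$ be the ratio of the largest to the smallest asymptotic posterior precision of the mean given the covariance, relative to the normal model, over all directions and parameter values. We prove that a posterior which asymptotically resists a proportion $\eps<1/2$ of outliers, uniformly in the true parameter, has $K\geq K_d(\eps)$. The function $K_d$ is explicit, and equals $\{(1-\eps)/(1-2\eps)\}^{d+1-1/\eps}$ when $1/\eps\in\{3,\ldots,d+1\}$. For every $\eps\in[1/(d+1),1/2)$, we construct a loss with breakdown point $\eps$ and $K=K_d(\eps)$. Thus exact calibration limits the breakdown point to $1/(d+1)$, which the proper Cauchy model already attains, and a breakdown point of $1/3$ costs $K=2^{d-2}$. Within the same class, a uniform version of whole robustness forces breakdown point zero when $K<\infty$. In linear regression, we show under mild regularity that a consistent and calibrated loss depending only on the residual and the unknown scale has breakdown point zero under leverage points.
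\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context}\label{sec:context}

Consider observations $z_1,\ldots,z_n\in\re^d$, most of which come from a normal distribution with unknown mean $\mu$ and covariance $\Sigma$. The others are outliers and can be anywhere. A leading case is linear regression with normal covariates. There, $z_i$ collects $d-1$ explanatory variables and a dependent variable, and the outliers may be leverage points.

A frequentist has satisfactory tools for this problem. S-estimators tolerate close to 50\% of outliers in any dimension \citep{davies1987}. MM-estimators do so too, and estimate $\mu$ almost as precisely as the sample mean when there are no outliers \citep{yohai1987,tatsuoka2000}. Our objective is to find out how close a Bayesian can come to this.

\subsection{Connecting calibration and robustness}\label{sec:connection}

\citet{gagnon2024} locate the difference between the two schools in the requirement that a Bayesian model be proper. Tukey's biweight loss, for example, is not the negative logarithm of a density. They propose to remove the difference by adopting the framework of \citet{bissiri2016}, in which any loss may be used \citep[see also][]{jewson2022}. They then \emph{calibrate} the resulting posterior: the loss is multiplied by a constant, chosen so that the asymptotic posterior covariance agrees with that of the normal model.

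One step of their proposal lies outside that framework. Their posterior is unstable when the error scale is one of its parameters, so they substitute a frequentist estimate for it. The loss of each observation then depends on all the others, and updating in two batches no longer agrees with updating once. This agreement, called \emph{coherence}, is the main justification of the framework. Could a better loss give a posterior on all the parameters that is coherent, calibrated and highly robust?

We answer this question for Fisher consistent losses with uniformly bounded influence. We measure miscalibration by a ratio $K\geq1$. It equals $1$ exactly when a single multiplicative constant calibrates the posterior of $\mu$ given $\Sigma$ at all normal distributions. Theorems~\ref{thm:bound} and~\ref{thm:optimal} give the largest possible breakdown point for every $d\geq2$ and every $K$. For $K=1$ it is $1/(d+1)$. The multivariate Cauchy model attains this value, so at exact calibration improper models bring no gain. For fixed $K$ and $d\to\infty$, the largest breakdown point is asymptotic to
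\[
\frac{1+\log K}{d}.
\]
In this class of losses, a breakdown point that does not deteriorate with the dimension therefore requires miscalibration that is exponential in $d$.

The number $1/(d+1)$ is familiar. \citet{maronna1976} found it as an upper bound for affine equivariant M-estimators of scatter under monotonicity conditions. For extensions and exact values, see \citet[Chapter 5]{hampel1986}, \citet{dumbgen2005} and \citet{tyler2014}. These are the closest results to ours, and they start from the specific form of the estimating equations. Their bound is not a property of additive losses as such, since minimum divergence estimators can have breakdown points bounded away from zero in all dimensions \citep{roy2023}. We show that, for losses of any form with bounded influence, the bound is imposed by calibration. We also find exactly how it changes as calibration is relaxed.

On the Bayesian side, bounded posterior influence has been established for several losses \citep{ghosh2016,matsubara2022,fujisawa2026}, and \citet{marusic2025} compute posterior breakdown points in location problems. \citet{mcalinn2026} characterize the loss-based updates that are ordinary Bayesian updates. Calibration has its own literature, reviewed by \citet{jewson2026}. We are not aware of a published result quantifying the conflict between calibration and breakdown.

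\subsection{First example}\label{sec:example1}

The Student's $t$ model with $\nu$ degrees of freedom shows the two mechanisms at work, both classical. Suppose that a proportion $\eps$ of the data sits at one point, and let $t$ be large.

First, centre the model at that point and shrink it by a factor $\e^{t}$ in all directions. Each outlier gains about $dt$ in log-likelihood, and each other observation loses about $\nu t$. The fit collapses if $\eps>\nu/(\nu+d)$. Second, put the point at distance $\e^t$ and stretch the model by $\e^t$ towards it. Each outlier gains about $(\nu+d-1)t$, and each other observation loses about $t$. The fit explodes if $\eps>1/(\nu+d)$. The best compromise is $\nu=1$, which gives $1/(d+1)$.

A general loss need not have a tail index or a log-determinant term, so this calculation is not available. We show that the posterior precision of the mean takes the place of the log-determinant. It determines the average gain from shrinking in a given direction. To prevent both collapse and explosion, the last of $k$ directions must be worth at least $\eps/(1-2\eps)$ times as much as the other $k-1$ together. Applying this for $k=1,\ldots,d$ gives the exponential growth in Table~\ref{tab:K}.

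\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\toprule
Breakdown point & $d=5$ & $d=10$ & $d=20$ & $d=50$\\
\midrule
$1/10$ & $1$ & $1.13$ & $3.65$ & $125$\\
$1/5$ & $1.33$ & $5.62$ & $99.8$ & $5.6\times10^{5}$\\
$1/4$ & $2.25$ & $17.1$ & $985$ & $1.9\times10^{8}$\\
$1/3$ & $8$ & $256$ & $2.6\times10^{5}$ & $2.8\times10^{14}$\\
\bottomrule
\end{tabular}
\caption{Smallest calibration ratio $K$ compatible with a given breakdown point, under Assumptions~\ref{ass:influence} and~\ref{ass:consistency}. A ratio $K$ in precision is a ratio $\sqrt K$ in the length of credible intervals.}\label{tab:K}
\end{table}

Section~\ref{sec:framework} sets out the framework and Section~\ref{sec:tradeoff} contains the main results. Section~\ref{sec:regression} returns to regression with unmodelled covariates. All proofs are in Appendix~\ref{sec:proofs}.

\section{Generalized Bayesian framework}\label{sec:framework}

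\subsection{Losses and their breakdown point}\label{sec:losses}

Let $\Theta$ be the set of pairs $\theta=(\mu,\Sigma)$ with $\mu\in\re^d$ and $\Sigma$ positive definite, and write $\N_\theta=\N(\mu,\Sigma)$. A \emph{loss} is a measurable function $l:\Theta\times\re^d\to\re$. It depends neither on $n$ nor on the rest of the data, and any tempering constant is absorbed in it. The generalized posterior is
\begin{equation}\label{eq:posterior}
\pi_n(\dd\theta)\propto\exp\Big(-\sum_{i=1}^n l(\theta,z_i)\Big)\,\pi(\dd\theta).
\end{equation}
Throughout, the prior $\pi$ is proper and gives positive mass to every non-empty open set. If the normalizing constant is infinite, compact sets are given posterior mass zero.

We need a distance on $\Theta$ that does not depend on the units of measurement. Let $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$ and $q_\theta(z)=1+\|z-\mu\|_\Sigma^2$, and set
\[
\delta(\theta,\theta')=\frac12\sup_{z\in\re^d}\big|\log q_\theta(z)-\log q_{\theta'}(z)\big|.
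\]
As in \citet{kent1991}, it is convenient to add a coordinate. With $\tilde z=(1,z^T)^T$,
\begin{equation}\label{eq:S}
q_\theta(z)=\tilde z^TS^{-1}\tilde z,\qquad
S=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix},\qquad \det S=\det\Sigma.
\end{equation}
Thus $\delta(\theta,\theta')$ is the smallest $s$ such that $\e^{-2s}S'\preceq S\preceq\e^{2s}S'$, where $\preceq$ is the positive semi-definite order. It is an affine invariant metric. Its closed balls $B(\theta,b)$ are compact. So $\theta$ leaves every ball around a given point exactly when $\mu$ diverges or $\Sigma$ explodes or becomes singular. Directly from the definition,
\begin{equation}\label{eq:delta}
\delta\big((\mu,\Sigma),(\mu',\Sigma')\big)\leq\|\mu-\mu'\|_\Sigma+s
\quad\text{whenever}\quad \e^{-2s}\Sigma\preceq\Sigma'\preceq\e^{2s}\Sigma.
\end{equation}

\begin{Assumption}[Uniformly bounded influence]\label{ass:influence}
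There is a constant $A>0$ such that $|l(\theta,z)-l(\theta',z)|\leq A\{1+\delta(\theta,\theta')\}$ for all $\theta,\theta'\in\Theta$ and $z\in\re^d$.
\end{Assumption}

This says that one observation can change the posterior odds between two neighbouring parameter values by at most a bounded factor. It is a version, uniform in standardized units, of the bounded score condition behind bounded influence functions \citep{hampel1986,marusic2025}. It holds for $l(\theta,z)=\frac12\log\det\Sigma+\varrho(q_\theta(z))$ whenever $s\mapsto\varrho(\e^s)$ is Lipschitz on $[0,\infty)$. This covers the Student's $t$ model, Tukey's biweight improper model and, for $d=1$, the log-Pareto-tailed normal (LPTN) model of \citet{desgagne2015}.

We say that the posterior \emph{resists} a proportion $\eps$ of outliers if there is $b<\infty$ with the following property. For every $\theta_0\in\Theta$ and every distribution $Q$, if the observations are independent with distribution $(1-\eps)\N_{\theta_0}+\eps Q$, then
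\[
\pi_n\big(B(\theta_0,b)\big)\to1\quad\text{almost surely}.
\]
Resisting $\eps$ implies resisting every smaller proportion. The \emph{breakdown point} $\eps^*$ is the supremum of the proportions resisted, and is $0$ if there is none.

The radius $b$ may be arbitrarily large, but it may not depend on $\theta_0$. For affine equivariant losses this is no restriction. Without equivariance, some such condition is needed for a breakdown point to be meaningful; see \citet{davies2005}.

\subsection{Calibration}\label{sec:calibration}

Let $\theta_*=(0,I)$. Define the risk
\[
R(\theta_0,\theta)=\E[l(\theta,Z)-l(\theta_*,Z)],\qquad Z\sim\N_{\theta_0}.
\]
The subtracted term does not involve $\theta$. It makes the integrand bounded under Assumption~\ref{ass:influence}.

\begin{Assumption}[Fisher consistency]\label{ass:consistency}
The risk $R$ is twice continuously differentiable on $\Theta\times\Theta$, and $\theta\mapsto R(\theta_0,\theta)$ is minimized at $\theta_0$ for every $\theta_0$.
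\end{Assumption}

Smoothness is required only of the risk, so the loss itself may have kinks. Let $H(\theta_0)$ be the Hessian of $\mu\mapsto R(\theta_0,(\mu,\Sigma_0))$ at $\mu_0$. When a Bernstein--von Mises theorem holds \citep{miller2021}, the posterior of $\mu$ given $\Sigma$ is asymptotically normal with precision $nH(\theta_0)$. Under the normal model this precision is $n\Sigma_0^{-1}$. Let $\lambda_-$ and $\lambda_+$ be the best constants in $[0,\infty]$ such that
\begin{equation}\label{eq:lambda}
\lambda_-\Sigma^{-1}\preceq H(\theta)\preceq\lambda_+\Sigma^{-1}\qquad\text{for all }\theta=(\mu,\Sigma).
\end{equation}
The \emph{calibration ratio} is $K=\lambda_+/\lambda_-$, with $K=\infty$ if $\lambda_-=0$.

Tempering the loss does not change $K$. The covariance matching of \citet{gagnon2024} can be achieved for $\mu$ with one tempering constant if and only if $K=1$. Nothing is asked of the posterior spread of $\Sigma$.

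The ratio also has a meaning in terms of coverage. At the normal model, a regular estimator of $\mu$ cannot be more precise than the sample mean. A posterior whose credible intervals are never asymptotically overconfident thus has $\lambda_+\leq1$, and hence $\lambda_-\leq1/K$. In the worst case its intervals are at least $\sqrt K$ times as long as the normal ones.

The matrix $H$ describes the loss only near its minimum. The next lemma shows that it also controls comparisons between distant parameter values.

\begin{Lemma}\label{lem:debruijn}
Suppose Assumptions~\ref{ass:influence} and~\ref{ass:consistency} hold. Let $\Sigma'\preceq\Sigma$ be distinct positive definite matrices, let $M\sim\N(\mu,\Sigma-\Sigma')$, and let $Z\mid M\sim\N(M,\Sigma')$. Then
\[
\frac{\lambda_-}{2}\log\frac{\det\Sigma}{\det\Sigma'}
\leq\E\big[l((\mu,\Sigma),Z)-l((M,\Sigma'),Z)\big]
\leq\frac{\lambda_+}{2}\log\frac{\det\Sigma}{\det\Sigma'}.
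\]
\end{Lemma}

The middle term is the average reduction in loss from learning $M$. For a calibrated loss, with $\lambda_-=\lambda_+=1$, it therefore equals the Shannon mutual information between $M$ and $Z$. The lemma is an analogue of de Bruijn's identity \citep{stam1959,guo2005} for the generalized entropy $R(\theta,\theta)$ of \citet{grunwald2004}. Its proof reveals $M$ gradually along a Brownian path, as in stochastic localization \citep{eldan2013}.

\section{The tradeoff between calibration and breakdown}\label{sec:tradeoff}

\subsection{Characterization of the attainable robustness}\label{sec:bound}

For $\eps\in(0,1/2)$, let $\kappa=(1-\eps)/\eps>1$. Define $c_1\geq\cdots\geq c_d$ by
\begin{equation}\label{eq:c}
c_d=1,\qquad c_j=\max\Big\{1,\frac{c_{j+1}+\cdots+c_d}{\kappa-1}\Big\},\quad j=d-1,\ldots,1.
\end{equation}
Set $K_d(\eps)=c_1$ and $K_d(0)=1$. The last $\min\{d,\lfloor\kappa\rfloor\}$ terms of the sequence equal $1$. Each further step multiplies the sum $c_j+\cdots+c_d$ by $\kappa/(\kappa-1)$. Hence
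\begin{equation}\label{eq:K}
K_d(\eps)=
\begin{cases}
1&\text{if }\eps\leq\dfrac1{d+1},\\[3mm]
\dfrac{\lfloor\kappa\rfloor}{\kappa}\Big(\dfrac{1-\eps}{1-2\eps}\Big)^{d-\lfloor\kappa\rfloor}&\text{if }\dfrac1{d+1}\leq\eps<\dfrac12.
\end{cases}
\end{equation}
For $d\geq2$, the recursion shows that $K_d$ is continuous, is strictly increasing on $[1/(d+1),1/2)$, and tends to infinity at $1/2$.

\begin{Theorem}\label{thm:bound}
Let $d\geq2$. Suppose Assumptions~\ref{ass:influence} and~\ref{ass:consistency} hold and $K<\infty$.
\begin{description}
\item[(a)] Let $\eps\in(0,1/2)$ be such that $K<K_d(\eps)$. For every $b<\infty$, there are $\theta_0\in\Theta$ and a point mass $Q$ such that $\pi_n(B(\theta_0,b))\to0$ almost surely under $(1-\eps)\N_{\theta_0}+\eps Q$.
\item[(b)] The breakdown point satisfies $\eps^*<1/2$ and $K\geq K_d(\eps^*)$.
\item[(c)] In particular, $K=1$ implies $\eps^*\leq1/(d+1)$.
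\end{description}
\end{Theorem}

The theorem allows the loss to be improper, asymmetric or non-monotone in the residuals. Its shape may also vary with $\theta$. The prior plays no role beyond having full support.

\begin{Remark}
The conflict does not require calibration over an infinite range of scales. Suppose that \eqref{eq:lambda} is only known for $3^{-d}\e^{-2t}I\preceq\Sigma\preceq I$, and that the posterior resists $\eps$ with radius $b$. The proof gives
\[
\{\lambda_-K_d(\eps)-\lambda_+\}\,t\leq C(d,\eps)\,A\,(1+b).
\]
So if the calibration ratio on this range is below $K_d(\eps)$ by a fixed margin, then $b$ grows at least linearly in $t$. Both $b$ and $t$ are on a logarithmic scale.
\end{Remark}

\subsection{An optimal loss}\label{sec:optimal}

Fix $\eps\in[1/(d+1),1/2)$. Take $c_1,\ldots,c_d$ from \eqref{eq:c}, and let $a_k=c_k-c_{k+1}\geq0$ with $c_{d+1}=0$. Write $\Sigma=LL^T$, where $L$ is lower triangular with positive diagonal, and let $r=L^{-1}(z-\mu)$. Then $r_j$ is the standardized residual in the regression of the $j$-th variable on the previous ones, and $L_{jj}$ is the error scale of that regression. Define
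\begin{equation}\label{eq:optimal}
l(\theta,z)=\sum_{j=1}^dc_j\log L_{jj}+\frac1{2\eps}\sum_{k=1}^da_k\log\Big(1+\sum_{j=1}^k\frac{r_j^2}{\tau_j^2}\Big).
\end{equation}
The constants $\tau_j>0$ are consistency factors. The vector $(\log\tau_1,\ldots,\log\tau_d)$ is the minimizer over $s\in\re^d$ of
\begin{equation}\label{eq:F}
F(s)=\sum_{j=1}^dc_js_j+\frac1{2\eps}\sum_{k=1}^da_k\,\E\log\Big(1+\sum_{j=1}^k\e^{-2s_j}Z_j^2\Big),\qquad Z\sim\N(0,I).
\end{equation}

\begin{Theorem}\label{thm:optimal}
Let $d\geq2$ and $\eps\in[1/(d+1),1/2)$. The function $F$ has a unique minimizer, and the loss \eqref{eq:optimal} has the following properties.
\begin{description}
\item[(a)] It satisfies Assumptions~\ref{ass:influence} and~\ref{ass:consistency}, and $\theta_0$ is the only minimizer of $R(\theta_0,\cdot)$.
\item[(b)] We have $H(\theta)=L^{-T}\diag(c_1,\ldots,c_d)L^{-1}$, so that $K=K_d(\eps)$.
\item[(c)] Its breakdown point is $\eps^*=\eps$.
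\end{description}
\end{Theorem}

Together, the two theorems determine the tradeoff. Among the losses that satisfy Assumptions~\ref{ass:influence} and~\ref{ass:consistency} and have calibration ratio at most $K$, the largest breakdown point is the solution in $[1/(d+1),1/2)$ of $K_d(\eps)=K$. By \eqref{eq:K}, $\log K_d(x/d)\to x-1$ for fixed $x\geq1$ as $d\to\infty$. This gives the approximation $(1+\log K)/d$ stated in Section~\ref{sec:connection}.

The loss \eqref{eq:optimal} is a weighted sum of Student-type losses for the nested margins formed by the first $k$ variables. All of them have the same tail exponent $1/\eps$, so those with $k\geq1/\eps$ are improper. For $\eps=1/(d+1)$, only the term $k=d$ remains and the $\tau_j$ are equal by symmetry. We then recover the Cauchy model with a rescaled scatter matrix. For larger $\eps$, the loss depends on the order of the variables, and the posterior is much more confident about the early ones than about the late ones.

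\subsection{Heavy-tailed models and whole robustness}\label{sec:heavy}

The traditional route to Bayesian robustness is to change the error density. Allowing improper densities and tempering, this gives losses of the form
\begin{equation}\label{eq:g}
l(\theta,z)=w\Big\{\frac12\log\det\Sigma-\log g\big(L^{-1}(z-\mu)\big)\Big\}.
\end{equation}
Here $w>0$, $g:\re^d\to(0,\infty)$ is measurable, and $L$ is any measurable choice of a matrix with $LL^T=\Sigma$. For such losses, no assumption on consistency or calibration is needed.

\begin{Proposition}\label{prop:models}
Let $d\geq2$. Every loss of the form \eqref{eq:g} that satisfies Assumption~\ref{ass:influence} has $\eps^*\leq1/(d+1)$, whether or not $g$ is integrable, elliptical or unimodal.
\end{Proposition}

The Bayesian literature often aims at \emph{whole robustness}, meaning that an observation ceases to affect the posterior as it moves away \citep{desgagne2015,gagnon2020}. Let
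\[
\omega(x)=\sup\big\{|l(\theta,z)-l(\theta',z)|:\ \delta(\theta,\theta')\leq1,\ q_\theta(z)\geq x\big\}.
\]
We call a loss \emph{uniformly wholly robust} if $\omega(x)\to0$ as $x\to\infty$. The LPTN location--scale model has this property.

\begin{Proposition}\label{prop:whole}
Let $d\geq1$ and suppose Assumption~\ref{ass:influence} holds. Suppose also that the loss is of the form \eqref{eq:g}, or that Assumption~\ref{ass:consistency} holds with $\lambda_->0$. If the loss is uniformly wholly robust, then $\eps^*=0$.
\end{Proposition}

Under these conditions, the Bayesian and frequentist criteria exclude one another. A loss that ignores distant points also ignores the bulk of the data once the model has collapsed onto a tight cluster of outliers. There is no contradiction with the 50\% tolerance in \citet{gagnon2020}. There, $n$ is fixed and the outliers diverge. Here, the contamination is fixed and $n\to\infty$.

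\section{Second example: Linear regression with unknown scale}\label{sec:regression}

We now return to the setting of \citet{gagnon2024}, in which the covariates are not modelled. The non-outliers satisfy $Y=X^T\beta_0+\sigma_0N$, where $N$ is standard normal and independent of $X=(1,X_2,\ldots,X_p)^T$, with $p\geq2$ and $\E\|X\|^2<\infty$. The parameter is $(\beta,\sigma)\in\re^p\times(0,\infty)$. The posterior is defined as in \eqref{eq:posterior}, with a loss
\[
\varrho(y-x^T\beta,\sigma).
\]
The dependence on $\sigma$ is left free. In particular, we do not require $\varrho(r,\sigma)-\log\sigma$ to be a function of $r/\sigma$. Let $\bar\varrho(m,s,\sigma)=\E[\varrho(m+sN,\sigma)]$.

\begin{Assumption}\label{ass:regression}
The function $\varrho$ is continuous, and $|\varrho(r,\sigma)|/(1+r^2)$ is bounded when $\sigma$ ranges over a compact set. For every $s>0$, the function $(m,\sigma)\mapsto\bar\varrho(m,s,\sigma)$ is minimized at $(0,s)$.
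\end{Assumption}

The second condition is Fisher consistency. Bounded influence is not assumed. The function $\bar\varrho$ is smooth in $(m,s)$, and we set
\[
\lambda(s)=s^2\,\partial_m^2\bar\varrho(0,s,s)\geq0.
\]
The curvature of the expected loss in $\beta$ at the truth is $\lambda(\sigma_0)\E[XX^T]/\sigma_0^2$. Calibration in the sense of \citet{gagnon2024} at every $\sigma_0$ thus means that $\lambda\equiv1$.

\begin{Theorem}\label{thm:regression}
Suppose Assumption~\ref{ass:regression} holds and $\int_1^\infty\lambda(s)s^{-1}\,\dd s=\infty$, as is the case when $\lambda$ is bounded away from zero.
\begin{description}
\item[(a)] For every $\sigma$, the function $\varrho(\cdot,\sigma)$ is unbounded above.
\item[(b)] For every $(\beta_0,\sigma_0)$, every $\eps\in(0,1)$ and every compact $\mathcal K\subset\re^p\times(0,\infty)$, there is a distribution $Q$ of $(x,y)$ such that $\pi_n(\mathcal K)\to0$ almost surely when each observation comes from $Q$ with probability $\eps$.
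\end{description}
\end{Theorem}

The instability reported by \citet{gagnon2024} can therefore not be cured by a better dependence of the loss on $\sigma$ without giving up calibration. By Result (a), a consistent and calibrated loss for $(\beta,\sigma)$ cannot have the flat tails of the biweight at any value of $\sigma$. By Result (b), it breaks down under an arbitrarily small proportion of leverage points.

\section{Conclusion}\label{sec:conclusion}

We determined the largest breakdown point of a generalized posterior for a normal mean and covariance, as a function of its calibration ratio, among consistent losses with uniformly bounded influence. At exact calibration, the optimum is $1/(d+1)$ and a proper model attains it. In this setting, allowing improper models does not close the gap with frequentist methods. The gap comes from asking one additive loss, fixed before the data are seen, to be calibrated at all scales.

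The known ways around the bound each give up one of our hypotheses. The density power divergence loss with exponent $\alpha$ \citep{ghosh2016} has $H(\theta)$ proportional to $(\det\Sigma)^{-\alpha/2}\Sigma^{-1}$. Hence $K=\infty$, and its influence is not uniformly bounded. Estimating the temperature \citep{lyddon2019,syring2019,fujisawa2026} or the scale \citep{gagnon2024} makes the loss depend on the whole sample. The $\rho$-posterior and its variants \citep{baraud2020,khribch2026} are not additive. Our results show that some departure of this kind is necessary.

The scope of the results should be kept in mind. They are asymptotic in $n$, and they concern the breakdown of the whole parameter rather than of a selected component. They do not cover models with further unknown parameters, such as mixtures with estimated outlier components. Theorem~\ref{thm:bound} also leaves open the case of losses that violate Assumption~\ref{ass:influence}. It would be interesting to know how many additional parameters a calibrated posterior needs in order to reach a given breakdown point.

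\appendix

\section{Proofs of the results and an auxiliary result}\label{sec:proofs}

The proofs follow the order of the statements. Lemma~\ref{lem:eigen}, used for Theorem~\ref{thm:optimal}, is at the end.

\begin{proof}[Proof of Lemma~\ref{lem:debruijn}]
Let $G(\theta)=R(\theta,\theta)$ and $D=\Sigma-\Sigma'$. Write $R_{00},R_{01},R_{10},R_{11}$ for the matrices of second derivatives of $R$ on the diagonal $\theta_0=\theta$. The index $0$ refers to the mean in the first argument, and $1$ to the mean in the second. Thus $R_{11}=H$.

By Assumption~\ref{ass:consistency}, the gradient of $R$ in its second argument vanishes on the diagonal. Differentiating this identity along the diagonal gives $R_{01}=R_{10}=-H$. Therefore
\[
\nabla_\mu^2G=R_{00}+R_{01}+R_{10}+R_{11}=R_{00}-H.
\]
Let $\partial_DG$ be the derivative of $G$ when the covariance moves in the direction $D$. By the same identity, only the first argument of $R$ contributes to it. In that argument, $R$ is the integral of a bounded function against a normal density, so it satisfies the heat equation. Hence $\partial_DG=\frac12\tr(DR_{00})$, and
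\begin{equation}\label{eq:heat}
\partial_DG-\tfrac12\tr(D\nabla_\mu^2G)=\tfrac12\tr(DH).
\end{equation}

For $s\in[0,1]$, let $\theta_s=(\mu_s,\Sigma-sD)$, where $\mu_s$ is a Brownian motion started at $\mu$ with covariance $D$ per unit time. Let $T_j$ be the minimum of $1$ and the first time that $\|\mu_s-\mu\|=j$. It\^o's formula and \eqref{eq:heat} give
\[
G(\mu,\Sigma)-\E[G(\theta_{T_j})]=\frac12\,\E\int_0^{T_j}\tr\{DH(\theta_s)\}\,\dd s.
\]
By Assumption~\ref{ass:influence} and \eqref{eq:delta}, $\sup_s|G(\theta_s)|$ is at most a constant times $1+\sup_s\|\mu_s\|$, which is integrable. Also, $H\succeq0$. We let $j\to\infty$, using dominated convergence on the left and monotone convergence on the right:
\[
G(\mu,\Sigma)-\E[G(M,\Sigma')]=\frac12\,\E\int_0^1\tr\{DH(\theta_s)\}\,\dd s.
\]
The left side is the expectation in the lemma, because $Z\sim\N(\mu,\Sigma)$ marginally. The result follows from \eqref{eq:lambda} and $\int_0^1\tr\{D(\Sigma-sD)^{-1}\}\,\dd s=\log(\det\Sigma/\det\Sigma')$.
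\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
By Result (a), every resisted $\eps<1/2$ has $K_d(\eps)\leq K$. Results (b) and (c) then follow from the properties of $K_d$ noted after \eqref{eq:K}.

To prove Result (a), fix $\eps\in(0,1/2)$ and $b$. Suppose that there are no $\theta_0$ and point mass $Q$ for which $\pi_n(B(\theta_0,b))\to0$ almost surely. We show that $\lambda_+\geq c_1\lambda_-$. Below, $C$ denotes $A(1+b)$ times a factor that depends only on $(d,\eps)$ and may change from line to line. All differences of losses that appear are integrable, by Assumption~\ref{ass:influence} and \eqref{eq:delta}.

\medskip\noindent\emph{Step 1: a pointwise inequality.} We claim that, for all $\theta_0,\theta\in\Theta$ and $z\in\re^d$,
\begin{equation}\label{eq:robust}
l(\theta_0,z)-l(\theta,z)\leq\kappa\int\{l(\theta,y)-l(\theta_0,y)\}\,\N_{\theta_0}(\dd y)+\frac{A(b+3)}{\eps}.
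\end{equation}
Apply Assumption~\ref{ass:influence} on $B(\theta_0,b)$ in the numerator of the posterior, and on $B(\theta,1)$ in the denominator. This gives
\[
\pi_n(B(\theta_0,b))\leq\frac{1}{\pi(B(\theta,1))}\exp\Big(nA(b+3)-\sum_{i=1}^n\{l(\theta_0,z_i)-l(\theta,z_i)\}\Big).
\]
Suppose \eqref{eq:robust} fails, and let $Q$ be the point mass at $z$. Then the summands are bounded and have mean greater than $A(b+3)$. By the strong law of large numbers, the bound tends to $0$ almost surely, which we excluded.

\medskip\noindent\emph{Step 2: the gain from shrinking.} Fix $t>0$. For a linear subspace $V\subset\re^d$ with orthogonal projection $P_V$, define
\[
\Sigma_V=3^{-d}\{I-(1-\e^{-2t})P_V\},\qquad f_V(z)=l\big((z,\Sigma_V),z\big).
\]
Write $f_0$ for $f_{\{0\}}$. For $k=0,\ldots,d$, let $\mathcal G_k$ be the set of normal distributions, with any mean, whose covariance $\Gamma$ satisfies $3^{k-d}I\preceq\Gamma\preceq I$. These sets decrease with $k$. We claim that, for $U\subsetneq V$ and $Z$ with distribution in $\mathcal G_0$,
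\begin{equation}\label{eq:gain}
\lambda_-(\dim V-\dim U)\,t-C\leq\E[f_U(Z)-f_V(Z)]\leq\lambda_+(\dim V-\dim U)\,t+C.
\end{equation}
Indeed, $\Gamma\succeq\Sigma_U\succeq\Sigma_V$. So $Z$ can be written as a sum $M_1+M_2+M_3$ of independent normal vectors with covariances $\Gamma-\Sigma_U$, $\Sigma_U-\Sigma_V$ and $\Sigma_V$, the last two being centred. By Assumption~\ref{ass:influence} and \eqref{eq:delta}, both
\[
\E\big|f_U(Z)-l((M_1,\Sigma_U),Z)\big|\quad\text{and}\quad\E\big|f_V(Z)-l((M_1+M_2,\Sigma_V),Z)\big|
\]
are at most $A(1+\sqrt d)$. Lemma~\ref{lem:debruijn}, applied conditionally on $M_1$, now gives \eqref{eq:gain}.

Let $s_k$ be the infimum of $\E[f_0(Z)-f_V(Z)]$ over all $V$ of dimension $k$ and all distributions of $Z$ in $\mathcal G_k$. It is finite, and $s_0=0$.

\medskip\noindent\emph{Step 3: collapse and explosion.} Fix $k\in\{1,\ldots,d\}$, a subspace $V$ of dimension $k$, and $\N(\mu,\Gamma)\in\mathcal G_k$. Note that $\Sigma_V\preceq\Gamma/3$. Take independent vectors
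\[
X\sim\N(\mu,\Gamma-\Sigma_V),\qquad\xi\sim\N(0,\Sigma_V),\qquad Z\sim\N(\mu,\Gamma).
\]
Let $Y=X+\xi$, so that $Y\sim\N(\mu,\Gamma)$, and let $W=Z-X$. Define the random subspace
\[
U=\{v\in V:v^TW=0\}.
\]
It is a function of $W$ and has dimension $k-1$ almost surely. Consider the three parameter values
\[
\theta_1=(\mu,\Gamma),\qquad\theta_2=(X,\Sigma_V),\qquad\theta_3=(X,\Sigma_U).
\]
Thus $\theta_2$ is obtained by shrinking $\theta_1$ along $V$, and $\theta_3$ by stretching $\theta_2$ in the one direction needed to reach $Z$.

Apply \eqref{eq:robust} with $(\theta_0,\theta,z)=(\theta_1,\theta_2,Y)$ and take expectations. Since $Z\sim\N_{\theta_1}$ is independent of $\theta_2$,
\begin{equation}\label{eq:collapse}
\E[l(\theta_1,Y)-l(\theta_2,Y)]\leq\kappa\,\E[l(\theta_2,Z)-l(\theta_1,Z)]+C.
\end{equation}
Next apply it with $(\theta_0,\theta,z)=(\theta_2,\theta_3,Z)$. Since $Y\sim\N_{\theta_2}$ given $(X,Z)$,
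\begin{equation}\label{eq:explosion}
\E[l(\theta_2,Z)-l(\theta_3,Z)]\leq\kappa\,\E[l(\theta_3,Y)-l(\theta_2,Y)]+C.
\end{equation}
Adding $\kappa$ times \eqref{eq:explosion} to \eqref{eq:collapse} eliminates $l(\theta_2,Z)$:
\begin{equation}\label{eq:combined}
\E[l(\theta_1,Y)-l(\theta_2,Y)]+\kappa\,\E[l(\theta_1,Z)-l(\theta_3,Z)]
\leq\kappa^2\,\E[l(\theta_3,Y)-l(\theta_2,Y)]+C.
\end{equation}

In \eqref{eq:combined}, we may replace
\[
l(\theta_1,Y),\quad l(\theta_1,Z),\quad l(\theta_2,Y),\quad l(\theta_3,Y),\quad l(\theta_3,Z)
\]
by $f_0(Y)$, $f_0(Z)$, $f_V(Y)$, $f_U(Y)$ and $f_U(Z)$, respectively, at an expected cost of at most $C$. This follows from Assumption~\ref{ass:influence} and \eqref{eq:delta}. For the first two terms, $\E\|Y-\mu\|_\Gamma=\E\|Z-\mu\|_\Gamma\leq\sqrt d$, and $\Gamma$ is within a factor $3^d$ of $\Sigma_{\{0\}}$. For the next two, $\|\xi\|_{\Sigma_U}\leq\|\xi\|_{\Sigma_V}$, whose mean is at most $\sqrt d$. For the last, $W$ is orthogonal to $U$, so $\|W\|_{\Sigma_U}=3^{d/2}\|W\|$. Its mean is at most $3^{d/2}\sqrt{2d}$, whatever the value of $t$.

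Set
\[
\alpha_Y=\E[f_0(Y)-f_U(Y)],\qquad\alpha_Z=\E[f_0(Z)-f_U(Z)],\qquad\gamma=\E[f_U(Y)-f_V(Y)].
\]
Then \eqref{eq:combined} becomes
\begin{equation}\label{eq:key}
\alpha_Y+\gamma+\kappa\alpha_Z\leq\kappa^2\gamma+C.
\end{equation}

Now condition on $W$, which fixes $U$. Given $W$, the vectors $X$ and $Z=X+W$ are normal with covariance
\[
\Gamma'=\{\Gamma^{-1}+(\Gamma-\Sigma_V)^{-1}\}^{-1},\qquad\tfrac25\Gamma\preceq\Gamma'\preceq\tfrac12\Gamma,
\]
and $Y$ is normal with covariance $\Gamma'+\Sigma_V\preceq\frac56\Gamma$. So the conditional distributions of $Y$ and $Z$ belong to $\mathcal G_{k-1}$. It follows that $\alpha_Y\geq s_{k-1}$ and $\alpha_Z\geq s_{k-1}$. By \eqref{eq:gain}, it also follows that $\lambda_-t-C\leq\gamma\leq\lambda_+t+C$. Inequality \eqref{eq:key} now gives $(\kappa^2-1)\gamma\geq(\kappa+1)s_{k-1}-C$. In summary,
\begin{gather}
\max\Big\{\lambda_-t,\frac{s_{k-1}}{\kappa-1}\Big\}-C\leq\gamma\leq\lambda_+t+C,\label{eq:gamma}\\
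\E[f_0(Y)-f_V(Y)]=\alpha_Y+\gamma\geq s_{k-1}+\gamma.\label{eq:chain}
\end{gather}

\medskip\noindent\emph{Step 4: induction.} Insert the lower bound of \eqref{eq:gamma} in \eqref{eq:chain}, and take the infimum over $V$ and $\N(\mu,\Gamma)$:
\[
s_k\geq s_{k-1}+\max\Big\{\lambda_-t,\frac{s_{k-1}}{\kappa-1}\Big\}-C.
\]
Comparing with \eqref{eq:c}, we obtain by induction $s_k\geq\lambda_-t\,(c_{d-k+1}+\cdots+c_d)-C$. Then \eqref{eq:gamma} with $k=d$ yields
\[
(c_1\lambda_--\lambda_+)\,t\leq C.
\]
Since $C$ does not depend on $t$, we conclude that $\lambda_+\geq c_1\lambda_-$, that is, $K\geq K_d(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $l^\circ$ be the loss \eqref{eq:optimal} with all $\tau_j=1$. For any positive $\tau_1,\ldots,\tau_d$, the difference $l-l^\circ$ is bounded uniformly in $(\theta,z)$.

Consider a map $z\mapsto\mu_0+L_0z$, where $L_0$ is lower triangular with positive diagonal. Applying it to both the data and the parameter preserves $\delta$ and $r$, and it changes $l$ and $l^\circ$ by a constant. It transforms the prior into another proper prior with full support. We may therefore take $\theta_0=(0,I)$, provided that the radius $b$ we find does not depend on the prior.

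\medskip\noindent\emph{Step 1: bounded influence and smoothness.} Let $S_k$ be the leading block of order $k+1$ of the matrix $S$ in \eqref{eq:S}. Let $\tilde z_{[k]}$ consist of the first $k+1$ entries of $\tilde z$. Since $c_j=\sum_{k\geq j}a_k$,
\begin{equation}\label{eq:nested}
l^\circ(\theta,z)=\sum_{k=1}^da_k\Big\{\frac12\log\det S_k+\frac1{2\eps}\log\big(\tilde z_{[k]}^TS_k^{-1}\tilde z_{[k]}\big)\Big\}.
\end{equation}
The inequalities $\e^{-2\delta}S'\preceq S\preceq\e^{2\delta}S'$ pass to leading blocks. Hence
\[
|l^\circ(\theta,z)-l^\circ(\theta',z)|\leq c_1(d+1+1/\eps)\,\delta(\theta,\theta'),
\]
and $l$ satisfies Assumption~\ref{ass:influence}. Each term of \eqref{eq:optimal} that involves $z$ is a multiple of the logarithm of a positive definite quadratic form in $\tilde z_{[k]}$, whose matrix is smooth in $\theta$. So the derivatives of $l$ in $\theta$ are bounded in $z$, locally uniformly in $\theta$, and $R$ is smooth.

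\medskip\noindent\emph{Step 2: resistance to every $\eps'<\eps$.} Let $0\leq\eps'<\eps''<\eps$. Let the data have distribution $(1-\eps')\N(0,I)+\eps'Q$. Write $\zeta_k(z)=\tilde z_{[k]}/\|\tilde z_{[k]}\|$. We claim that there is $\eta\in(0,1)$, not depending on $Q$, such that almost surely, for all large $n$,
\begin{equation}\label{eq:position}
\frac1n\#\{i:|h^T\zeta_k(z_i)|\geq\eta\}\geq1-\eps''\quad\text{for all $k$ and all unit vectors }h\in\re^{k+1}.
\end{equation}
For $Z\sim\N(0,I)$ and a unit vector $h$, the event $h^T\zeta_k(Z)=0$ has probability zero. So there is $\eta_h\in(0,1)$ such that $|h^T\zeta_k(Z)|<2\eta_h$ has probability less than $\eps''-\eps'$. Under the contaminated distribution, this event has probability less than $\eps''$. For each $k$, cover the unit sphere by finitely many open balls with centres $h_m$ and radii $\eta_{h_m}$. Let $\eta$ be the smallest of all these radii. If $h$ is in the $m$-th ball, then $|h^T\zeta_k|<\eta$ implies $|h_m^T\zeta_k|<2\eta_{h_m}$. The strong law for these finitely many events gives \eqref{eq:position}.

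Fix $\theta$. Let $\e^{2u_k}$ and $\e^{-2v_k}$ be the largest and smallest eigenvalues of $S_k$, and let $h$ be a unit eigenvector for the smallest. Then $u_k,v_k\geq0$, because $S_k$ has a diagonal entry equal to $1$. The quantity $\zeta_k^TS_k^{-1}\zeta_k$ is at least $\e^{-2u_k}$, and also at least $\e^{2v_k}(h^T\zeta_k)^2$. Therefore
\[
\tfrac12\log\big(\zeta_k^TS_k^{-1}\zeta_k\big)\geq-u_k+(u_k+v_k)\mathbf 1\{|h^T\zeta_k|\geq\eta\}+\log\eta.
\]
At $\theta_0$ we have $S=I$. So \eqref{eq:nested} and \eqref{eq:position} give, simultaneously for all $\theta$,
\begin{align*}
\frac1n\sum_{i=1}^n\{l^\circ(\theta,z_i)-l^\circ(\theta_0,z_i)\}
&\geq\sum_{k=1}^da_k\Big\{\frac12\log\det S_k+\frac{(1-\eps'')v_k-\eps''u_k+\log\eta}{\eps}\Big\}\\
&=\sum_{k=1}^da_k\Big(\frac12\log\det S_k+\kappa v_k-u_k\Big)\\
&\qquad+\Big(1-\frac{\eps''}{\eps}\Big)\sum_{k=1}^da_k(u_k+v_k)+\frac{c_1\log\eta}{\eps}.
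\end{align*}
By \eqref{eq:c}, $c_j+\cdots+c_d\leq\kappa c_j$ for all $j$. Lemma~\ref{lem:eigen} thus shows that the first sum is non-negative. The second sum is at least $u_d+v_d\geq\delta(\theta,\theta_0)$, since $a_d=1$. Consequently,
\begin{equation}\label{eq:coercive}
\frac1n\sum_{i=1}^n\{l^\circ(\theta,z_i)-l^\circ(\theta_0,z_i)\}\geq\Big(1-\frac{\eps''}{\eps}\Big)\delta(\theta,\theta_0)-C_0,
\end{equation}
where $C_0$ does not depend on $Q$ or $\theta$. For any fixed $\tau_1,\ldots,\tau_d$, the same holds for $l$ with another constant $C_1$.

In particular, the posterior is proper for large $n$. Choose $b$ with $(1-\eps''/\eps)b\geq C_1+2A+1$. Bounding the normalizing constant from below on $B(\theta_0,1)$ by Assumption~\ref{ass:influence}, we get
\[
\pi_n\big(B(\theta_0,b)^{\mathsf c}\big)\leq\frac{\e^{-n}}{\pi(B(\theta_0,1))}\to0.
\]
Hence the posterior resists $\eps'$.

\medskip\noindent\emph{Step 3: consistency.} Take $\eps'=0$ and $\theta=(0,\diag(\e^{2s_1},\ldots,\e^{2s_d}))$ in \eqref{eq:coercive}, and let $n\to\infty$. This gives
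\[
F(s)-F(0)\geq(1-\eps''/\eps)\max_j|s_j|-C_0.
\]
Each term in \eqref{eq:F} is convex in $s$. The term with $k=d$ is strictly convex, because $x\mapsto\log(1+\sum_{j=1}^d\e^{x_j})$ is. So $F$ has a unique minimizer, which defines $\tau_1,\ldots,\tau_d$.

Write \eqref{eq:optimal} as $\sum_jc_j\log L_{jj}+\varrho(r)$. The function $\varrho$ depends only on $|r_1|,\ldots,|r_d|$ and is strictly increasing in each. For $Z\sim\N(0,I)$, the residuals are
\[
r_j=\frac{Z_j-m_j(Z_1,\ldots,Z_{j-1})}{L_{jj}},
\]
with affine functions $m_j$. These all vanish identically if and only if $\mu=0$ and $L$ is diagonal.

Given $Z_1,\ldots,Z_{d-1}$, the variable $|Z_d-m_d|$ is stochastically larger than $|Z_d|$, strictly so when $m_d\neq0$. Replacing $m_d$ by $0$ therefore decreases $\E[\varrho(r)]$, strictly unless $m_d$ vanishes identically. After this replacement, $Z_{d-1}$ appears only in $r_{d-1}$. We can then remove $m_{d-1}$ in the same way, conditioning on all the other coordinates, and continue down to $m_1$. Hence
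\[
\E[l(\theta,Z)]\geq F\big(\log(L_{11}\tau_1),\ldots,\log(L_{dd}\tau_d)\big)-\sum_{j=1}^dc_j\log\tau_j,
\]
with equality if and only if $\mu=0$ and $L$ is diagonal. The right side is minimized only when all $L_{jj}=1$. This completes the proof of Result (a).

\medskip\noindent\emph{Step 4: calibration and breakdown point.} We have $H(0,I)=\E[\nabla^2\varrho(Z)]$. Its off-diagonal entries vanish, because $\varrho$ is even in each coordinate. Stationarity of the risk in $\log L_{jj}$ gives $c_j=\E[Z_j\partial_j\varrho(Z)]$. By Gaussian integration by parts, this equals $\E[\partial_j^2\varrho(Z)]$. Thus $H(0,I)=\diag(c_1,\ldots,c_d)$, and the formula for $H(\theta)$ follows by the change of variables above. So $\lambda_+=c_1$ and $\lambda_-=c_d=1$, which proves Result (b).

Step 2 gives $\eps^*\geq\eps$. Theorem~\ref{thm:bound} gives $K_d(\eps^*)\leq K_d(\eps)$. Since $K_d$ is strictly increasing on $[1/(d+1),1/2)$, Result (c) follows.
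\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
In the proof of Theorem~\ref{thm:bound}, Assumption~\ref{ass:consistency} and the constants $\lambda_\pm$ enter only through \eqref{eq:gain}. For the loss \eqref{eq:g}, we have $f_V(z)=\frac w2\log\det\Sigma_V-w\log g(0)$. Hence $f_U-f_V=w(\dim V-\dim U)t$, and \eqref{eq:gain} holds with $w$ in place of both $\lambda_-$ and $\lambda_+$. Every resisted $\eps\in(0,1/2)$ therefore satisfies $K_d(\eps)\leq1$, that is, $\eps\leq1/(d+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:whole}]
Suppose that some $\eps\in(0,1/2)$ is resisted. We use the notation of the proof of Theorem~\ref{thm:bound}, with $k=d$, $V=\re^d$, $(\mu,\Gamma)=(0,I)$ and $t$ an integer. Neither \eqref{eq:collapse} nor the lower bound in \eqref{eq:gain} requires $d\geq2$ or $\lambda_+<\infty$. For a loss of the form \eqref{eq:g}, that lower bound holds with $w$ in place of $\lambda_-$. Replacing $l(\theta_1,Y)$ and $l(\theta_2,Y)$ by $f_0(Y)$ and $f_V(Y)$ as before, we obtain
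\begin{equation}\label{eq:whole}
\lambda_-d\,t\leq\kappa\,\E[l(\theta_2,Z)-l(\theta_1,Z)]+C.
\end{equation}

Let $\theta^{(j)}=(X,3^{-d}\e^{-2j}I)$, so that $\theta^{(t)}=\theta_2$. We have $\delta(\theta^{(j)},\theta^{(j+1)})\leq1$ and $q_{\theta^{(j)}}(Z)\geq\e^{2j}\|W\|^2$. The vector $W$ is distributed as $Z$ multiplied by a constant larger than $1$, and $\omega$ is non-increasing. Also, $\E|l(\theta^{(0)},Z)-l(\theta_1,Z)|\leq C$. Therefore
\[
\E[l(\theta_2,Z)-l(\theta_1,Z)]\leq C+\sum_{j=0}^{t-1}\E\big[\omega(\e^{2j}\|Z\|^2)\big].
\]
Since $\omega\leq2A$ and $\omega(x)\to0$, the summands tend to zero by dominated convergence. The right side is thus $o(t)$, which contradicts \eqref{eq:whole}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Differentiating the normal density shows that $\bar\varrho$ is smooth in $(m,s)$, with derivatives that are continuous in $(m,s,\sigma)$. It also shows that $\partial_s\bar\varrho=s\,\partial_m^2\bar\varrho$. Let $G(s)=\bar\varrho(0,s,s)$. By Assumption~\ref{ass:regression},
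\begin{equation}\label{eq:lower}
\bar\varrho(m,s,\sigma)\geq G(s)\qquad\text{for all }m,s,\sigma.
\end{equation}
In particular, for all $s,s'>0$,
\[
\bar\varrho(0,s',s')-\bar\varrho(0,s,s')\leq G(s')-G(s)\leq\bar\varrho(0,s',s)-\bar\varrho(0,s,s).
\]
Letting $s'\to s$, we see that $G$ is differentiable with $G'(s)=\lambda(s)/s$. So $G$ is non-decreasing and tends to infinity. With \eqref{eq:lower}, this proves Result (a).

For Result (b), choose $a$ such that $|a-\beta_2|\geq1$ for all $(\beta,\sigma)\in\mathcal K$, and let $\beta^\dagger=(0,a,0,\ldots,0)^T$. For $T>0$, let $Q$ be the distribution of
\[
x=(1,TN_1,0,\ldots,0)^T,\qquad y=x^T\beta^\dagger+N_2,
\]
where $N_1$ and $N_2$ are independent and standard normal. Let $\Psi(\beta,\sigma)$ be the expected loss under the contaminated distribution.

Take $(\beta,\sigma)\in\mathcal K$. Under $Q$, the residual $y-x^T\beta$ is normal with standard deviation at least $T$. For a non-outlier, it is normal with standard deviation $\sigma_0$ given $X$. By \eqref{eq:lower},
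\[
\inf_{\mathcal K}\Psi\geq(1-\eps)G(\sigma_0)+\eps G(T).
\]
On the other hand,
\[
\Psi(\beta^\dagger,1)=(1-\eps)\E[\varrho(Y-X^T\beta^\dagger,1)]+\eps G(1),
\]
which is finite and does not depend on $T$. Fix $T$ so large that $\inf_{\mathcal K}\Psi\geq\Psi(\beta^\dagger,1)+4$.

The loss is continuous in $(\beta,\sigma)$. On compact sets it is bounded by a multiple of the integrable function $1+y^2+\|x\|^2$. Under these two conditions, $\Psi$ is continuous and the average loss converges to $\Psi$ almost surely, uniformly on compact sets \citep[Theorem 2]{jennrich1969}. Take a compact neighbourhood $\mathcal U$ of $(\beta^\dagger,1)$ on which $\Psi\leq\Psi(\beta^\dagger,1)+1$. Almost surely, for large $n$, the average loss is within $1$ of $\Psi$ on $\mathcal K\cup\mathcal U$. Then $\pi_n(\mathcal K)\leq\e^{-n}/\pi(\mathcal U)\to0$.
\end{proof}

\begin{Lemma}[An inequality for nested blocks]\label{lem:eigen}
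Let $c_1\geq\cdots\geq c_d>c_{d+1}=0$ satisfy $c_j+\cdots+c_d\leq\kappa c_j$ for $j=1,\ldots,d$, and let $a_k=c_k-c_{k+1}$. Let $S$ be a positive definite matrix of order $d+1$ whose first diagonal entry is $1$. Let $S_k$ be its leading block of order $k+1$, with largest eigenvalue $\e^{2u_k}$ and smallest eigenvalue $\e^{-2v_k}$. Then
\[
\sum_{k=1}^da_k\Big(\frac12\log\det S_k+\kappa v_k-u_k\Big)\geq0.
\]
\end{Lemma}

\begin{proof}
For $s>0$, let $n_k(s)$ be the number of eigenvalues of $S_k$ below $\e^{-2s}$. Since $v_k\geq0$, we have $v_k=\int_0^\infty\mathbf 1\{n_k(s)\geq1\}\,\dd s$. The quantity $\frac12\log\det S_k-u_k$ is half the sum of the logarithms of all the eigenvalues but the largest. Keeping only the negative terms shows that it is at least $-\int_0^\infty n_k(s)\,\dd s$. It therefore suffices to prove that, for each $s>0$,
\[
\sum_{k=1}^da_k\big(\kappa\mathbf 1\{n_k(s)\geq1\}-n_k(s)\big)\geq0.
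\]
We have $n_0(s)=0$. By Cauchy's interlacing theorem, $n_{k-1}(s)\leq n_k(s)\leq n_{k-1}(s)+1$. If $n_d(s)=0$, the sum is zero. Otherwise, let $j$ be the first index with $n_j(s)\geq1$. The terms with $k<j$ vanish, and $1\leq n_k(s)\leq k-j+1$ for $k\geq j$. So the sum is at least
\[
\sum_{k=j}^da_k\{\kappa-(k-j+1)\}=\kappa c_j-(c_j+\cdots+c_d)\geq0.\qedhere
\]
\end{proof}

\end{document}
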